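\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Ks}{\mathbb K^{\rm sine}}
\newcommand{\Ai}{{\rm Ai}}
\renewcommand{\O}{\mathcal O}

\title{From the Airy and Pearcey Kernels to the Sine Kernel: Bulk Expansions at All Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We expand the extended Airy and Pearcey kernels to all orders at two arbitrary space-time points of their bulk, assuming only that an explicit depth parameter is large at both points. Up to a fixed macroscopic distance the leading term is a single extended sine kernel with an explicit effective slope, and beyond that distance it is a sum of four saddle point terms. The remainders obey factorial bounds with absolute constants, which yields exponentially small errors. This extends the expansions of Neuschel and Venker, which hold in bounded microscopic windows along one ray.
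\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

In generic situations, local eigenvalue correlations of complex Hermitian random matrices are governed by the sine kernel inside the spectrum, by the Airy kernel at a soft edge, and by the Pearcey kernel where a gap closes. The Airy and Pearcey processes have a bulk of their own, and Neuschel and Venker \cite{NV2} showed that there both kernels have complete asymptotic expansions around the sine kernel. In their theorems the two arguments stay within a bounded number of mean spacings of a base point, which moves to infinity along one fixed ray. What becomes of the expansions if the arguments are placed anywhere deep in the bulk, at any distance in space and time? We answer this question with error bounds that are uniform in the two points and explicit in the order of truncation.

We work with the time-dependent, or \emph{extended}, kernels, which describe non-intersecting paths near an edge \cite{PS} and near a cusp \cite{TW}. To treat them together, let
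\[
V(w)=-\frac{w^3}{3}\qquad\text{or}\qquad V(w)=\frac{w^4}{4}-\chi\frac{w^3}{3},\quad \chi\geq0,
\]
and attach to a space-time point $P=(t_P,x_P)\in\R^2$ the phase $S_P(w):=V(w)+t_Pw^2+x_Pw$. Quantities belonging to a point $P_j$ carry the index $j$, and we put
\[
t:=t_1-t_2,\qquad x:=x_1-x_2,\qquad q(w):=S_1(w)-S_2(w)=tw^2+xw .
\]
With the heat kernel $h(t,x):=1(t>0)(4\pi t)^{-1/2}e^{-x^2/(4t)}$, define
\begin{equation}\label{kernel}
\K(P_1,P_2):=\frac1{(2\pi i)^2}\int_\Sigma d\zeta\int_\Gamma d\omega\,\frac{e^{S_1(\omega)-S_2(\zeta)}}{\zeta-\omega}-h(t,x).
\end{equation}
For cubic $V$, the contour $\Sigma$ runs along rays from $\infty e^{-i\pi/3}$ through $0$ to $\infty e^{i\pi/3}$, and $\Gamma$ from $\infty e^{-2\pi i/3}$ through $0$ to $\infty e^{2\pi i/3}$. This gives the \emph{extended Airy kernel}, written $\K^{\Ai}_{t_1,t_2}(x_1,x_2)$ in \cite{NV2}. For quartic $V$, we take $\Sigma=i\R$, oriented upwards, and $\Gamma$ consists of the rays from $\pm\infty e^{i\pi/4}$ to $0$ and from $0$ to $\pm\infty e^{-i\pi/4}$. For $\chi=0$ this gives the \emph{extended Pearcey kernel} $\K^{\rm P}_{2t_1,2t_2}(x_1,x_2)$, and for $\chi>0$ the Pearcey-to-Airy transition kernel of \cite{NV1}.

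The \emph{extended sine kernel with slope} $\xi$, where $\Im\xi>0$, is
\begin{equation}\label{sine}
\Ks_\xi(t,x):=\frac1{2\pi i}\int_{\bar\xi}^{\xi}e^{tw^2+xw}\,dw-h(t,x).
\end{equation}
Different slopes give the same kernel up to a linear change of variables and a gauge factor. The variants $\K^{\rm S_1}$ and $\K^{\rm S_2}$ of \cite{NV2} have slopes $i$ and $e^{i\pi/3}$.

The \emph{bulk} $\mathcal B$ is the set of points $P$ for which $S_P'$ has a non-real zero. It is $\{x_P<-t_P^2\}$ for the Airy kernel and $\{27x_P^2+32t_P^3>0\}$ for the Pearcey kernel. For $P\in\mathcal B$ let $z$ be the unique zero in the upper half-plane. Then $S_P'(w)=(w-z)(w-\bar z)m(w)$, where $m$ is either $-1$ or a monic real linear polynomial. We define $b,\lambda,\sigma>0$ and $\theta\in(0,\pi]$ by
\[
b:=\Im z,\qquad \lambda e^{i\theta}:=b^3m(z)=\frac{b^2S_P''(z)}{2i},\qquad \sigma:=\frac b{\sqrt\lambda},
\]
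and call $\lambda$ the \emph{depth} of $P$. In the Airy case $\lambda=(-x_P-t_P^2)^{3/2}$ and $\theta=\pi$. Let $g=g_P$ be the analytic germ determined by
\[
S_P(g(y))=S_P(z)+y^2,\qquad g(0)=z,\qquad g'(0)=\sigma e^{i(3\pi/4-\theta/2)},
\]
and let $\bar g(y):=\overline{g(\bar y)}$. For $P_1,P_2\in\mathcal B$ and $n\geq0$ we set
\begin{align*}
A_n&:=\frac{i}{4^{n+1}\pi\, n!}\,(\partial_{y_2}^2-\partial_{y_1}^2)^n\,\frac{g_1'(y_1)g_2'(y_2)}{g_1(y_1)-g_2(y_2)}\bigg|_{y_1=y_2=0}\qquad(P_1\neq P_2),\\
B_n&:=\frac{-i}{4^{n+1}\pi\, n!}\,(\partial_{y_2}^2-\partial_{y_1}^2)^n\,\frac{g_1'(y_1)\bar g_2'(y_2)}{g_1(y_1)-\bar g_2(y_2)}\bigg|_{y_1=y_2=0}.
\end{align*}
Note that $z_1=z_2$ only if $P_1=P_2$. Finally, let $E^+:=e^{S_1(z_1)-S_2(z_2)}$, $E^-:=e^{S_1(z_1)-S_2(\bar z_2)}$ and
\[
\Lambda:=\min(\lambda_1,\lambda_2),\qquad d:=\frac{|z_1-z_2|}{|z_1-\bar z_2|}\in[0,1),\qquad M:=\frac{\sigma_1\sigma_2\,|E^+|}{|z_1-\bar z_2|}.
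\]
Our main result covers every pair of bulk points of depth at least one.

\begin{thm}\label{thm:global}
There are absolute constants $\eta\in(0,1)$ and $C\geq1$ such that the following holds for each of the kernels \eqref{kernel}, all $P_1,P_2\in\mathcal B$ with $\Lambda\geq1$, and all integers $N\geq0$.

{\rm(a)} If $d>\eta$, then
\[
\K(P_1,P_2)=2\Re\sum_{n=0}^{N-1}\big(A_nE^++B_nE^-\big)+R_N .
\]

{\rm(b)} If $d\leq\eta$, let $\xi$ be the solution closest to $z_2$ of
\begin{equation}\label{slope}
t\xi^2+x\xi=S_1(z_1)-S_2(z_2).
\end{equation}
Then $\Im\xi>0$ and
\[
\K(P_1,P_2)=\Ks_\xi(t,x)+2\Re\sum_{n=0}^{N-1}\big(\tilde A_nE^++B_nE^-\big)+R_N,
\]
where
\begin{equation}\label{Atilde}
\tilde A_n:=A_n-\frac{(2n)!}{2\pi i\,n!}\,\frac{t^n}{(2t\xi+x)^{2n+1}} .
\end{equation}
For $P_1=P_2$ we have $\xi=z_2$, and $\tilde A_n$ means the limit of \eqref{Atilde} as $P_1\to P_2$ along a line. This limit exists and does not depend on the line.

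In both cases
\begin{equation}\label{remainder}
|R_N|\leq C^{N+1}N!\,\Lambda^{-N}M .
\end{equation}
\end{thm}

\begin{remark}
The first coefficients are
\[
A_0=\frac{\sigma_1\sigma_2\,e^{-i(\theta_1+\theta_2)/2}}{4\pi(z_1-z_2)},\qquad
B_0=\frac{\sigma_1\sigma_2\,e^{-i(\theta_1-\theta_2)/2}}{4\pi i(z_1-\bar z_2)} .
\]
Thus $M=4\pi|B_0E^-|=4\pi d\,|A_0E^+|$, so \eqref{remainder} measures the error relative to the smaller of the two leading amplitudes. No relation between $\lambda_1$ and $\lambda_2$ is needed. The choice $N=\lfloor\Lambda/(eC)\rfloor$ gives
\[
|R_N|\leq eC\,e^{-\Lambda/(eC)}M .
\]
Part (b) reaches from the diagonal to separations of order $\Lambda$ in microscopic units of space and time.
\end{remark}

We next keep the slope fixed, as in \cite{NV2}. For a base point $P\in\mathcal B$ put $k:=\Re z/b$, and introduce microscopic coordinates and the rescaled kernel by
\begin{align*}
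P(\tau,u)&:=\Big(t_P+\frac{\tau}{b^2},\ x_P+\frac{u-2k\tau}{b}\Big),\\
\mathcal K_P(\tau_1,u;\tau_2,v)&:=b^{-1}e^{k^2(\tau_1-\tau_2)-k(u-v)}\,\K\big(P(\tau_1,u),P(\tau_2,v)\big).
\end{align*}
The size of the window is measured by $L:=\max(1,|u|,|v|,|\tau_1|,|\tau_2|)$.

\begin{thm}\label{thm:local}
There are polynomials $\alpha_\nu,\beta_\nu$ in $u,v,\tau_1,\tau_2$, of degrees at most $2\nu-1$ and $2\nu-2$ and with coefficients depending only on $\theta$, such that for all $P\in\mathcal B$, all real arguments with $L\leq\sqrt\lambda$ and all $N\geq0$,
\[
\mathcal K_P(\tau_1,u;\tau_2,v)=\Ks_i(\tau_1-\tau_2,u-v)+e^{\tau_2-\tau_1}\bigg(\sum_{\nu=1}^N\frac{F_\nu}{\lambda^{\nu}}+\mathcal R_N\bigg),
\]
where $F_\nu:=2\Re\big(\alpha_\nu e^{i(u-v)}+\beta_\nu e^{i(u+v+\frac43\lambda\cos\theta)}\big)$ and, with an absolute constant $C$,
\begin{equation}\label{localremainder}
|\mathcal R_N|\leq\frac1L\bigg(\frac{C(N+L^2)}{\lambda}\bigg)^{N+1}.
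\end{equation}
The first correction is given by
\begin{equation}\label{F1}
4\pi F_1=(u+v)\cos(u-v-\theta)-2(\tau_1+\tau_2)\sin(u-v-\theta)-\cos\big(u+v+\tfrac43\lambda\cos\theta\big).
\end{equation}
\end{thm}

\begin{remark}
Theorems 1.1 and 1.4 of \cite{NV2} concern fixed $N$, bounded $L$ and two families of base points. For the Airy kernel $P=(0,-a)$, so that $\lambda=a^{3/2}$ and $\theta=\pi$. For the Pearcey kernel $P=(0,a)$, so that $\lambda=\frac98a^{4/3}$ and $\theta=\pi/6$; here the variables $(\tau,u)$ of \cite{NV2} correspond to $(\frac34\tau,\frac{\sqrt3}2(u+\tau))$ in our coordinates. Formula \eqref{F1} reproduces the fluctuation terms given there, with one correction: the argument of the rapidly oscillating cosine in \cite[Theorem 1.4]{NV2} should read
\[
\tfrac{3\sqrt3}{4}a^{4/3}+\tfrac{\sqrt3}{2}(u+v+\tau_1+\tau_2).
\]
Theorem \ref{thm:local} is uniform over all directions. It includes, for instance, the Pearcey kernel at $P=(a,0)$, long after the two bulks have merged, where $\lambda=4a^2$ and $\theta=\pi/2$.
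\end{remark}

These results are sharp in three respects. The depth is the right large parameter, the range $L=o(\sqrt\lambda)$ in which \eqref{localremainder} gives $L\mathcal R_N\to0$ is maximal, and the factorial is needed.

\begin{prop}\label{prop:sharp}
{\rm(i)} Along a sequence of points $P\in\mathcal B$, the kernels $\mathcal K_P$ converge locally uniformly to $\Ks_i(\tau_1-\tau_2,u-v)$ if and only if $\lambda\to\infty$.

{\rm(ii)} Fix $\theta$, $N$ and $\epsilon\in(0,1)$. As $\lambda\to\infty$, the quantity $L\mathcal R_N$ does not tend to zero uniformly on $L\leq\epsilon\sqrt\lambda$.

{\rm(iii)} The factor $N!$ in \eqref{remainder} cannot be replaced by a smaller power of $N!$, even for the Airy kernel on the diagonal.
\end{prop}

We close with some comments on earlier work and on the method. At leading order, the passage from dynamical edge correlations to bulk correlations appears in \cite[Section 5.3]{FNH}. At equal times the Airy kernel can be expanded by inserting the asymptotics of $\Ai$, as is done to first order in \cite{AGK}. The closest predecessor of this paper is \cite{NV2}, and the proof of Theorem \ref{thm:local} is a quantitative version of the local analysis given there.

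Extracting the bulk kernel as the residue of two crossing contours is a standard device, see \cite{OR}. Leading terms of the four-saddle type in Theorem \ref{thm:global}(a) are familiar from proofs of Gaussian free field fluctuations \cite{BF}. Dimitrov, Fu and Zhou \cite{DFZ} recently carried out a steepest descent analysis of the extended Airy kernel for that purpose. Theorem \ref{thm:global} joins this regime to the microscopic one, to all orders and with no gap in between.

Fixing the parameter of a comparison integral by matching critical values, as in \eqref{slope}, follows the tradition of \cite{CFU,Bl}. To control the coalescence of the two saddle points on the pole, we make the separation of $P_1$ and $P_2$ complex, expand on a circle where the saddle points are apart, and use the maximum principle. Dunster, Gil and Segura \cite{DGS} use Cauchy's formula in a similar way at turning points of differential equations.

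\section{Proofs}

The letters $c,C$ denote positive absolute constants that may change from line to line. In Sections \ref{sec:saddle} and \ref{sec:far}, $\eta\in(0,1)$ is arbitrary and the constants may depend on it. The value of $\eta$ in the theorem is fixed in Section \ref{sec:near}.

\begin{proof}[Proof of Theorem \ref{thm:global}]
Put $\rho:=|z_1-\bar z_2|\geq b_1+b_2$. We call an error \emph{admissible} if it satisfies a bound of the form \eqref{remainder}. Since $e^{-c\Lambda}\leq N!(c\Lambda)^{-N}$, an error $\O(Me^{-c\Lambda})$ is admissible for all $N$ at once.

\subsection{Normal form and contours}\label{sec:contours}
Integrating the factorization of $S_P'$ gives
\begin{equation}\label{normal}
S_P(\Re z+bw)=\Re S_P(z)+\lambda f_\theta(w),\qquad f_\theta(w):=\cos\theta\Big(\frac{w^3}3+w\Big)+\sin\theta\,\frac{(w^2+1)^2}4 .
\end{equation}
We have $f_\theta(i)=\frac{2i}3\cos\theta$ and $f_\theta''(i)=2ie^{i\theta}$. For $\theta\in[0,\pi/2]$ choose $\mu\in\{\frac9{20},\frac12\}$ and $\kappa\in\{\frac14,\frac13\}$. For $\theta\in(\pi/2,\pi]$ choose them among the negatives of these numbers. Let
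\[
\gamma:=\big\{X+i\big(\sqrt{1+X^2}+\mu X\big):X\in\R\big\},\qquad \ell:=\{\kappa(1-Y)+iY:Y\geq0\},
\]
with $\gamma$ oriented from right to left and $\ell$ upwards. We claim that, uniformly in $\theta$,
\begin{equation}\label{descent}
\mp\Re f_\theta(w)\geq c\,|w-i|^2(1+|w-i|),
\end{equation}
with the upper sign on $\gamma$ and the lower sign on $\ell$.

Since $f_{\pi-\theta}(-\bar w)=\overline{f_\theta(w)}$ and $f_\theta=\cos\theta\, f_0+\sin\theta\, f_{\pi/2}$, it suffices to check this for $f_0$ and $f_{\pi/2}$ with $\mu,\kappa>0$. On $\gamma$, with $R:=\sqrt{1+X^2}$,
\begin{align*}
-\Re f_0&=X^2\big(2\mu R+(\mu^2+\tfrac23)X\big),\\
-\Re f_{\pi/2}&=\tfrac14X^2\big((2-2\mu)R+(2\mu-\mu^2)X\big)\big((2+2\mu)R+(2\mu+\mu^2)X\big).
\end{align*}
In each bracket the coefficient of $R$ exceeds the positive coefficient of $X$, so the bracket is at least $cR$. On $\ell$,
\begin{align*}
\Re f_0&=\kappa(Y-1)^2\big(1+\tfrac{\kappa^2}3+(1-\tfrac{\kappa^2}3)Y\big),\\
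\Re f_{\pi/2}&=\tfrac14(Y-1)^2\big(1+\kappa^2+(1-\kappa^2-2\kappa)Y\big)\big(1+\kappa^2+(1-\kappa^2+2\kappa)Y\big),
\end{align*}
and the factors following $(Y-1)^2$ are at least $c(1+Y)$. This proves \eqref{descent}.

For $P\in\mathcal B$ put $\Gamma_P^+:=\Re z+b\gamma$ and $\Sigma_P^+:=\Re z+b\ell$. Let $\Gamma_P^-,\Sigma_P^-$ be their complex conjugates with reversed orientation. Take any $Q_1,Q_2\in\mathcal B$ and write $\Gamma^\pm=\Gamma_{Q_1}^\pm$, $\Sigma^\pm=\Sigma_{Q_2}^\pm$. The curve $\Gamma^+$ lies in the upper half-plane and is a $\frac32$-Lipschitz graph over the real axis, while $\Sigma^+\cup\Sigma^-$ is a $\frac13$-Lipschitz graph over the imaginary axis. As $\frac32\cdot\frac13<1$, they meet in exactly one point $p$, and
\begin{equation}\label{transversal}
|\zeta-\omega|\geq c\,(|\zeta-p|+|\omega-p|),\qquad \zeta\in\Sigma^+,\ \omega\in\Gamma^+ .
\end{equation}
We now show that for all $P_1,P_2\in\R^2$,
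\begin{equation}\label{split}
\K(P_1,P_2)=\Ks_p(t,x)+2\Re(J^++J^-),\qquad J^\pm:=\frac1{(2\pi i)^2}\int_{\Sigma^\pm}d\zeta\int_{\Gamma^+}d\omega\,\frac{e^{S_1(\omega)-S_2(\zeta)}}{\zeta-\omega}.
\end{equation}
In the Airy case, where $\mu,\kappa<0$, first add to $\Gamma$ the positive real axis, traversed once in each direction. The new contours then end in the same sectors of decay as the old ones, because
\[
|\kappa|<\tan\tfrac\pi8<1-|\mu|<\tan\tfrac\pi6<1+|\mu|<\tan\tfrac{3\pi}8 .
\]
By the jump relation for Cauchy integrals,
\[
\Phi(\zeta):=\frac1{2\pi i}\int_{\Gamma^+\cup\Gamma^-}\frac{e^{S_1(\omega)}}{\zeta-\omega}\,d\omega+e^{S_1(\zeta)}\,1(\zeta\text{ lies between }\Gamma^-\text{ and }\Gamma^+)
\]
extends to an entire function. It equals the corresponding Cauchy integral over $\Gamma$ for large $\zeta\in\Sigma$, by Cauchy's theorem, and hence on all of $\Sigma\setminus\{0\}$. The double integral term in \eqref{kernel} is therefore $\frac1{2\pi i}\int_\Sigma\Phi e^{-S_2}d\zeta$. We may move $\Sigma$ to $\Sigma^+\cup\Sigma^-$, since $\Phi$ is bounded in the region swept. The second summand of $\Phi$ then gives $\frac1{2\pi i}\int_{\bar p}^pe^{q}dw$. The first gives $J^+$, $J^-$ and their complex conjugates. This proves \eqref{split}.

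For $Q_j=P_j$, the estimate \eqref{descent} implies, on $\Gamma^+$ and $\Sigma^+$ respectively,
\begin{equation}\label{gauss}
\big|e^{S_1(\omega)-S_1(z_1)}\big|\leq e^{-c|\omega-z_1|^2/\sigma_1^2},\qquad \big|e^{S_2(z_2)-S_2(\zeta)}\big|\leq e^{-c|\zeta-z_2|^2/\sigma_2^2}.
\end{equation}

\subsection{Contribution from separated saddle points}\label{sec:saddle}
Let $Q_j=P_j$ and $|z_1-z_2|\geq\eta\rho$. By \eqref{normal} we have $g_P(y)=\Re z+bG_\theta(y/\sqrt\lambda)$, where
\[
f_\theta(G_\theta(y))=f_\theta(i)+y^2,\qquad G_\theta(0)=i,\qquad G_\theta'(0)=e^{i(3\pi/4-\theta/2)}.
\]
By compactness there is $\delta\in(0,\eta/8]$ such that for all $\theta\in[0,\pi]$ the function $G_\theta$ is holomorphic on $|y|\leq2\delta$ and satisfies $|G_\theta'-G_\theta'(0)|\leq\frac12$ there. Put $r_j:=\delta\sqrt{\lambda_j}$ and use the coordinates $\omega=g_1(iy_1)$, $\zeta=g_2(y_2)$. The \emph{central arcs} are the pieces of $\Gamma^+$ and $\Sigma^+$ that extend from the saddle point, in both directions, until $|y_j|$ first equals $r_j$. Outside them, $|\omega-z_1|\geq cb_1$ and $|\zeta-z_2|\geq cb_2$, respectively.

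In these coordinates the integrand of $J^+$ is $E^+e^{-y_1^2-y_2^2}H(y_1,y_2)$, where
\begin{equation}\label{H}
H(y_1,y_2):=\frac i{4\pi^2}\,\frac{g_1'(iy_1)g_2'(y_2)}{g_1(iy_1)-g_2(y_2)} .
\end{equation}
On the polydisc $|y_j|\leq2r_j$ the denominator has modulus at least $\eta\rho-3\delta(b_1+b_2)\geq\eta\rho/2$. So $H$ is holomorphic there, with supremum $\|H\|\leq C\sigma_1\sigma_2/\rho$.

By \eqref{gauss}, each central arc lies in a double sector $\Re y_j^2\geq c|y_j|^2$. It runs from the left sector to the right one, because the tangents of $\ell$ and $\gamma$ at $i$ make angles less than $\pi/4$ with $G_\theta'(0)$ and $iG_\theta'(0)$. We deform it within the double sector into $[-r_j,r_j]$ and two arcs of the circle $|y_j|=r_j$. The terms involving a circular arc are $\O(Mr_je^{-cr_j^2})=\O(Me^{-c\Lambda})$.

It remains to integrate over the rectangle $D:=[-r_1,r_1]\times[-r_2,r_2]$. Let $H_k$ be the homogeneous Taylor part of $H$ of degree $k$, and let $r:=\delta\sqrt\Lambda$. Cauchy's estimate gives $|H_k(y)|\leq\|H\|(|y|/2r)^k$ for $y\in\R^2$. Summing over $k\geq2N$ if $|y|\leq r$, and over $k<2N$ otherwise, we find
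\begin{equation}\label{taylor}
\Big|H(y)1_D(y)-\sum_{k<2N}H_k(y)\Big|\leq3\|H\|\,(|y|/r)^{2N},\qquad y\in\R^2 .
\end{equation}
Integrate this against $e^{-|y|^2}$. Odd $k$ give zero, $k=2n$ gives $\pi\Delta^nH(0)/(4^nn!)=A_n$, and the right-hand side gives $3\pi\|H\|N!\,r^{-2N}$. Hence the central arcs contribute $E^+\sum_{n<N}A_n$ to $J^+$, up to an admissible error.

For $J^-$ we use $\zeta=\bar g_2(y_2)$, which reverses the orientation. The same argument shows that the central arcs contribute $E^-\sum_{n<N}B_n$, up to an admissible error. Here the two saddle points are $z_1$ and $\bar z_2$, so no lower bound on $d$ is needed.

\subsection{The complete expansion for distant points}\label{sec:far}
Let $d>\eta$ and $Q_j=P_j$. We must show that everything else in \eqref{split} is $\O(Me^{-c\Lambda})$. Since $\sigma_1/\sigma_2$ is unrestricted, we first arrange that $p$ is far from both saddle points.

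The vertical distances from a point $w=X+iY$ to the two possible curves $\gamma$ add up to at least $|X|/20$, and each is at least $|Y-1|-\frac32|X|$. As the curves are Lipschitz graphs, one of them has distance at least $c|w-i|$ from $w$. The same is true for the two possible rays $\ell$, which cross at $i$. We can thus choose $\mu$ and $\kappa$ so that $\operatorname{dist}(z_2,\Gamma^+)\geq c\rho$ and $\operatorname{dist}(z_1,\Sigma^+)\geq c\rho$. Together with \eqref{transversal} for $(\zeta,\omega)=(z_2,z_1)$, this gives a constant $c_0>0$ with
\begin{equation}\label{pfar}
2c_0\rho\leq|p-z_j|\leq C\rho,\qquad j=1,2.
\end{equation}
Write $W:=\exp(-c\rho^2/\sigma_1^2-c\rho^2/\sigma_2^2)$ with a small $c>0$. Since $\rho/\sigma_j\geq\sqrt{\lambda_j}\geq1$, the factor $W$ absorbs any fixed powers of $\rho/\sigma_1$ and $\rho/\sigma_2$. In particular,
\begin{equation}\label{absorb}
\rho\,|E^+|W\leq\frac{\rho^2}{\sigma_1}|E^+|W\leq CMe^{-c\Lambda}.
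\end{equation}

Consider the part of $J^+$ in which at least one variable is outside its central arc. Where $|\zeta-p|+|\omega-p|>c_0\rho$, we have $|\zeta-\omega|\geq c\rho$, and \eqref{gauss} bounds the integral by $CMe^{-c\Lambda}$. On the remaining set the numerator is at most $|E^+|W$ by \eqref{gauss} and \eqref{pfar}, and the integral of $|\zeta-\omega|^{-1}$ is $\O(\rho)$ by \eqref{transversal}. So \eqref{absorb} applies. These bounds also cover $J^-$, since $|\bar\zeta-\omega|\geq|\zeta-\omega|$ in the upper half-plane.

We turn to $\Ks_p$. By \eqref{gauss} and \eqref{pfar}, $|e^{q(p)}|\leq|E^+|W$. If $t\leq0$, then $|e^q|$ is maximal on the segment $[\bar p,p]$ at its endpoints, so $|\Ks_p|\leq C\rho|E^+|W$.

If $t>0$, then $h(t,x)=\frac1{2\pi i}\int_{\Re p+i\R}e^qdw$. For $y\geq0$ we have $|e^{q(p+iy)}|\leq|e^{q(p)}|$ and $|q'(p+iy)|^2\geq|q'(p)|^2+4t^2y^2$. An integration by parts therefore gives
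\[
|\Ks_p(t,x)|\leq\frac1\pi\Big|\int_p^{p+i\infty}e^q\,dw\Big|\leq\frac{C|e^{q(p)}|}{|q'(p)|}.
\]
On $\gamma$ we have $|w-i|\leq4\Im w$, so $|p-z_1|\leq4\Im p$. As $2t\,\Im p\leq|q'(p)|$, it follows that
\[
5|q'(p)|\geq|q'(z_1)|=|S_2'(z_1)|\geq\eta\rho^2|m_2(z_1)|.
\]
Because $m_2$ is real and of degree at most one,
\[
\rho^{-3}\leq\lambda_2b_2^{-3}=|m_2(z_2)|\leq(1+\rho/b_1)\,|m_2(z_1)|.
\]
Hence $|q'(p)|\geq cb_1/\rho^2\geq c\sigma_1/\rho^2$. For either sign of $t$, \eqref{absorb} now gives $\Ks_p=\O(Me^{-c\Lambda})$. This proves (a), for any choice of $\eta$.

\subsection{Contribution from coalescing saddle points}\label{sec:coalesce}
For part (b) we use \eqref{split} with $Q_1=Q_2=P_2$ and substitute $w\mapsto\Re z_2+b_2w$ in all integrals. This extracts the common factor $b_2e^{q(\Re z_2)}$ from every term of the expansion and from $M$. Writing $\lambda=\lambda_2$ and $f=f_{\theta_2}$, we may thus assume
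\[
S_2=\lambda f,\qquad S_1=\lambda(f+s_0\hat q),\qquad \Gamma^+=\gamma,\qquad\Sigma^+=\ell,\qquad z_2=p=i .
\]
Here $s_0\geq0$, and $\hat q(w)=\hat tw^2+\hat xw$ is real with $|\hat q'(i)|=1$. In particular $|\hat t|\leq\frac12$, so $\hat q$ is univalent on $|w-i|\leq\frac12$, with $|\hat q'|\geq\frac12$.

We now replace $s_0$ by a complex parameter $s$ with $|s|<2\epsilon$, where $\epsilon$ is a small absolute constant, and we regard $\lambda\geq1$ as a free parameter. Put $\phi_s:=f+s\hat q$. The critical point $z(s)$ of $\phi_s$ near $i$ is holomorphic in $s$, and
\[
z(s)=i-s\,\hat q'(i)/f''(i)+\O(s^2),\qquad\text{so that}\qquad |s|/4\leq|z(s)-i|\leq|s|.
\]
The function $\psi(s):=\phi_s(z(s))-f(i)$ satisfies $\psi(0)=0$ and $\psi'(s)=\hat q(z(s))$. Hence $\hat q(\xi(s))=\psi(s)/s$ defines a holomorphic function $\xi(s)=i+\O(s)$. Let
\begin{equation}\label{defF}
F(s):=e^{-\lambda\psi(s)}\bigg(\frac1{(2\pi i)^2}\int_\ell d\zeta\int_\gamma d\omega\,\frac{e^{\lambda(\phi_s(\omega)-f(\zeta))}}{\zeta-\omega}+\frac1{2\pi i}\int_{\xi(s)}^{i}e^{\lambda s\hat q(w)}dw\bigg).
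\end{equation}
By \eqref{descent} and \eqref{transversal}, $F$ is holomorphic on $|s|<2\epsilon$.

The polynomial $\phi_s(z(s)+w)-\phi_s(z(s))-f(i+w)+f(i)$ contains only the powers $w^2$ and $w^3$, with coefficients $\O(s)$. For small $\epsilon$, \eqref{descent} therefore gives
\begin{equation}\label{descent2}
\Re\big(\phi_s(\omega)-\phi_s(z(s))\big)\leq-c|\omega-z(s)|^2(1+|\omega-z(s)|),\qquad\omega\in\gamma_s:=\gamma+z(s)-i .
\end{equation}
For the same reason, the cubic decay at infinity persists on the intermediate translates of $\gamma$. The curve $\gamma_s$ lies in $\{\Im\omega\geq\frac14\}$ and meets $\ell$ in one point $p_s$. The bound \eqref{transversal} holds for these curves, and it implies $p_s=i+\O(s)$. By the jump relation used in Section \ref{sec:contours}, the value of \eqref{defF} is unchanged if we replace $\gamma$ by $\gamma_s$ and, at the same time, the upper limit $i$ by $p_s$. We expand this form of $F$ on the circle $|s|=\epsilon$.

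In the double integral, the saddle points $z(s)$ and $i$ are at least $\epsilon/4$ apart. The argument of Section \ref{sec:saddle} used only this separation, the bounds \eqref{gauss} and the local coordinates. So it applies with \eqref{descent2} and with the local coordinate of $\phi_s$ at $z(s)$ that continues $G_{\theta_2}$ holomorphically in $s$. The parts outside the central arcs contribute $\O(e^{-c\lambda})$ to $F$, by \eqref{descent}, \eqref{transversal} and \eqref{descent2}. Thus the double integral contributes
\[
\sum_{n<N}a_n(s)\lambda^{-n-1}+\O\big(C^{N+1}N!\,\lambda^{-N-1}\big)
\]
to $F(s)$, where $a_n(s)\lambda^{-n-1}$ is given by the formula for $A_n$. The functions $a_n$ are holomorphic for $0<|s|<2\epsilon$ and do not depend on $\lambda$.

In the single integral we substitute $y=\psi(s)-s\hat q(w)=s(\hat q(\xi)-\hat q(w))$. The endpoint $p_s$ corresponds to
\[
y_*=\phi_s(z(s))-\phi_s(p_s)+f(p_s)-f(i).
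\]
With constants independent of $\epsilon$, we have $|y_*|\leq C\epsilon^2$, and \eqref{descent} and \eqref{descent2} give
\[
\Re y_*\geq c\big(|p_s-z(s)|^2+|p_s-i|^2\big)\geq c\epsilon^2 .
\]
By the univalence of $\hat q$ we may integrate along the segment $[0,y_*]$. Since $\hat q'(w)^2=\hat q'(\xi)^2-4\hat ty/s$, the single integral contributes
\[
-\frac1{2\pi i\,s\hat q'(\xi)}\int_0^{y_*}e^{-\lambda y}\Big(1-\frac{4\hat t\,y}{s\hat q'(\xi)^2}\Big)^{-1/2}dy .
\]
On the segment $\Re y\geq c|y|$, and the fraction in the bracket is $\O(\epsilon)$, hence at most $\frac12$ in modulus. Truncating the binomial series after $N$ terms leaves $\O(C^N|y|^N)$, whose integral is $\O(C^{N+1}N!\lambda^{-N-1})$. Extending the integrals of the first $N$ terms to the whole ray costs no more, because $|y|^n\leq C^N|y|^N$ beyond $y_*$ for $n<N$. Altogether, for $|s|=\epsilon$, $\lambda\geq1$ and $N\geq0$,
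\begin{equation}\label{circle}
\Big|F(s)-\sum_{n<N}\tilde a_n(s)\lambda^{-n-1}\Big|\leq C^{N+1}N!\,\lambda^{-N-1},
\end{equation}
where
\[
\tilde a_n(s):=a_n(s)-\frac{(2n)!}{2\pi i\,n!}\,\frac{\hat t^{\,n}}{s^{n+1}\hat q'(\xi(s))^{2n+1}} .
\]

As $F$ is holomorphic, $\oint_{|s|=\epsilon}s^kF(s)\,ds=0$ for all $k\geq0$. Insert \eqref{circle} and let $\lambda\to\infty$ with $f$ and $\hat q$ fixed. Induction on $n$ gives $\oint s^k\tilde a_n(s)\,ds=0$ for all $k,n\geq0$. So the singularity of each $\tilde a_n$ at $0$ is removable, and by the maximum principle \eqref{circle} holds on the whole disc $|s|\leq\epsilon$. Moreover, $F(0)$ does not depend on $\hat q$, and hence neither does $\tilde a_n(0)$.

\subsection{The complete expansion for close points}\label{sec:near}
For small $d$ we have $|z_1-i|\leq Cd$, and $f'(z_1)=-s_0\hat q'(z_1)$ gives $s_0\leq Cd$. Fix $\eta$ so small that $d\leq\eta$ implies $s_0\leq\epsilon$. Then $z_1=z(s_0)$ and $E^+=e^{\lambda\psi(s_0)}$, and $\xi(s_0)$ is the solution of \eqref{slope} closest to $i$. By continuity along $[0,s_0]$, the local coordinate used above is the branch defining $g_1$. Since $q=\lambda s_0\hat q$, we get $\tilde A_n=\tilde a_n(s_0)\lambda^{-n-1}$. This also proves the statement about $P_1=P_2$.

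By \eqref{sine}, $\Ks_i-\Ks_\xi=2\Re\big(\frac1{2\pi i}\int_\xi^ie^qdw\big)$. Therefore \eqref{split} becomes
\[
\K(P_1,P_2)=\Ks_\xi(t,x)+2\Re\big(E^+F(s_0)+J^-\big).
\]
Now $\lambda_1$ is comparable to $\lambda$, and $M$ to $|E^+|/\lambda$. So \eqref{circle} expands $E^+F(s_0)$ with an admissible error. In $J^-$ we move $\gamma$ to $\gamma_{s_0}$. No pole is met, because $|\zeta-\omega|\geq\frac14$ throughout. Section \ref{sec:saddle}, together with \eqref{descent} and \eqref{descent2}, then gives $J^-=E^-\sum_{n<N}B_n$ up to an admissible error. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Put $f=f_\theta$, $G=G_\theta$, $q_1(w)=\tau_1w^2+uw$ and $q_2(w)=\tau_2w^2+vw$. A direct computation gives
\[
S_{P(\tau,u)}(\Re z+bw)-S_P(\Re z+bw)=\tau w^2+uw+ku-k^2\tau .
\]
Hence \eqref{split} with $Q_1=Q_2=P$ yields $\mathcal K_P=\Ks_i+2\Re(J^++J^-)$. The contours are now $\Gamma^+=\gamma$ and $\Sigma^+=\ell$, and the phases are $S_j=\lambda f+q_j$.

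\subsection{Contribution from $(i,i)$}
Take $\delta$ and the central arcs as in Section \ref{sec:saddle}. We have $|q_j(w)-q_j(i)|\leq CL|w-i|(1+|w-i|)$. For $1\leq L\leq\sqrt\lambda$, this is at most $C+\frac\lambda2|\Re f(w)|$ on $\gamma\cup\ell$, by \eqref{descent}. In view of \eqref{transversal}, the parts outside the central arcs are therefore $\O(e^{\tau_2-\tau_1-c\lambda})$.

On the central arcs we put $\omega=G(iy_1)$, $\zeta=G(y_2)$, and deform as before within the double sectors $\Re y_j^2\geq c|y_j|^2$. There $|y_1^2+y_2^2|\geq c|y|^2$, so $|y_2-iy_1|\geq c|y|$. Thus the pole is met only at the origin, where it is integrable, and no residue arises. We obtain
\[
J^+=e^{\tau_2-\tau_1+i(u-v)}\bigg(\int_{[-\delta,\delta]^2}e^{-\lambda|y|^2}\frac{\varphi(y)}{y_2-iy_1}\,dy+\O(e^{-c\lambda})\bigg),
\]
where
\[
\varphi(y):=\frac{i(y_2-iy_1)}{4\pi^2}\,\frac{G'(iy_1)G'(y_2)}{G(iy_1)-G(y_2)}\,e^{q_1(G(iy_1))-q_1(i)-q_2(G(y_2))+q_2(i)} .
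\]
This function is holomorphic for $|y_j|\leq2\delta$ and satisfies $|\varphi(y)|\leq Ce^{CL|y|}$. Its homogeneous part $\varphi_j$ of degree $j$ is a polynomial of degree at most $j$ in $u,v,\tau_1,\tau_2$.

Let $n:=2N+1$ and $r:=\delta n/(n+L)$. Then $|\varphi|\leq C^n$ on the polydisc of radius $2r$, and the proof of \eqref{taylor} gives, for $y\in\R^2$,
\[
\Big|\varphi(y)1_{[-\delta,\delta]^2}(y)-\sum_{j<n}\varphi_j(y)\Big|\leq C^n(|y|/r)^ne^{CL|y|}\leq C^n(|y|/r)^ne^{\lambda|y|^2/2}.
\]
Integrate against $e^{-\lambda|y|^2}/(y_2-iy_1)$. Even $j$ give zero by symmetry, and $j=2\nu-1$ gives $\alpha_\nu\lambda^{-\nu}$, where
\[
\alpha_\nu:=\int_{\R^2}e^{-|y|^2}\frac{\varphi_{2\nu-1}(y)}{y_2-iy_1}\,dy .
\]
The error is at most
\begin{equation}\label{localerror}
C^nr^{-n}n^{n/2}\lambda^{-(n+1)/2}\leq C^{N+1}(N+L^2)^{N+1/2}\lambda^{-N-1}.
\end{equation}
This bound also absorbs the term $\O(e^{-c\lambda})$, since $(N+1)!\leq(N+L^2)^N$.

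\subsection{Contribution from $(-i,i)$ and the complete expansion}
For $J^-$ we replace $G(y_2)$ by $\bar G(y_2)$ and $q_2(i)$ by $q_2(-i)$ in the definition of $\varphi$, and change its sign. The prefactor becomes $e^{\tau_2-\tau_1+i(u+v+\frac43\lambda\cos\theta)}$, and all estimates remain valid. We call the resulting coefficients $\beta_\nu$. Their degree is at most $2\nu-2$, because the factor $y_2-iy_1$ in $\varphi$ is no longer cancelled by the denominator. Adding the two contributions, \eqref{localerror} gives \eqref{localremainder}.

The formula for $B_0$ gives $\beta_1=-1/(8\pi)$. For $J^+$ we have
\[
\varphi_1(y)=-\frac{i}{4\pi^2}\Big(\tfrac12G''(0)(iy_1+y_2)+G'(0)^2\big(q_1'(i)\,iy_1-q_2'(i)\,y_2\big)\Big).
\]
The integrals of $y_2$ and $iy_1$ against $e^{-|y|^2}/(y_2-iy_1)$ are $\pi/2$ and $-\pi/2$, and $G'(0)^2=-ie^{-i\theta}$. Hence
\[
\alpha_1=\frac{e^{-i\theta}}{8\pi}\big(u+v+2i(\tau_1+\tau_2)\big),
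\]
and \eqref{F1} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Sufficiency follows from Theorem \ref{thm:local}. Conversely, suppose that $\lambda\leq\lambda_*$ along a subsequence. For $\theta\in[0,\pi/2]$ and $u>0$, we claim that $\lambda f_\theta'+u$ has a zero $z'$ with $\Im z'\geq\frac{\sqrt3}2|z'|>0$. This is clear for $\theta=0$. Otherwise all real zeros lie to the left of $-\cot\theta$, where $f_\theta''>0$. So there is exactly one real zero $w_0$, and it is simple. Vieta's formulas give
\[
0<2\Re z'=|w_0|-\cot\theta\leq|w_0|,\qquad |z'|^2=1+2|w_0|\Re z'\geq4(\Re z')^2,
\]
which proves the claim.

Since $|f_\theta'(z')|\geq u/\lambda_*$, we have $|z'|\to\infty$ as $u\to\infty$, uniformly in $\theta$ and $\lambda\leq\lambda_*$. Once $\Im z'>1$, all partial fractions of $f_\theta''/f_\theta'$ have negative imaginary part at $z'$. Hence $|f_\theta''/f_\theta'|(z')\geq c/|z'|$, and the depth of $P(0,u)$ is
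\[
\lambda'=\tfrac12(\Im z')^2\,u\,|f_\theta''/f_\theta'|(z')\geq cu|z'| .
\]
Theorem \ref{thm:local} at this point gives $\mathcal K_P(0,u;0,u)=\Im z'\,(\frac1\pi+\O(1/\lambda'))$. This exceeds $1$ for some $u$ depending only on $\lambda_*$. For $\theta>\pi/2$ the same holds at $-u$, because $f_\theta'(-w)=-f_{\pi-\theta}'(w)$. As $\Ks_i(0,0)=1/\pi$, convergence is impossible.

(ii) Take $\tau_1=\tau_2=v=0$ and $1\leq u\leq\sqrt\lambda$, and put $U:=u/\sqrt\lambda$. In the normalization of Section \ref{sec:coalesce} we have $\hat q(w)=w$ and
\[
u\xi=\lambda\psi(u/\lambda)=iu+\tfrac i4e^{-i\theta}U^2+\O(\lambda^{-1/2}).
\]
Theorem \ref{thm:global}(b) with $N=0$ gives $\pi u\,\mathcal K_P=\Im e^{u\xi}+\O(\lambda^{-1/2})$. By the degree bounds on $\alpha_\nu$ and $\beta_\nu$, there is thus a polynomial $\Pi$, depending only on $N$ and $\theta$, such that
\[
\pi u\,\mathcal R_N=\Im\Big(e^{iu}\big(\exp(\tfrac i4e^{-i\theta}U^2)-\Pi(U)\big)\Big)+o(1)
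\]
uniformly in $u$. The inner bracket is nonzero at some $U_0\in(0,\epsilon)$. Letting $u$ run through an interval of length $2\pi$ around $U_0\sqrt\lambda$ proves (ii).

(iii) For the Airy kernel at $P_1=P_2=(0,-a)$ we have $\lambda=a^{3/2}$, $E^+=1$, $E^-=e^{-4i\lambda/3}$ and $M=\sqrt a/(2\lambda)$. The coefficients $\tilde A_n$ and $B_n$ are constant multiples of $\sqrt a\,\lambda^{-n-1}$. With $\Psi:=\Ai+i\,{\rm Bi}$, evaluated at $-a$,
\[
2\K=2\big(\Ai'(-a)^2+a\Ai(-a)^2\big)=|\Psi'|^2+a|\Psi|^2+\Re\big(\Psi'^2+a\Psi^2\big).
\]
Every term in the expansion of the last summand carries a factor $e^{\pm4i\lambda/3}$, see \cite[\S9.7(ii)]{DLMF}. By \cite[(9.8.20), (9.8.21)]{DLMF}, with $e_j:=(-1)^j(6j-1)!!/(j!\,96^j)$,
\[
a|\Psi|^2\sim\frac{\sqrt a}\pi\sum_{j\geq0}e_j\lambda^{-2j},\qquad |\Psi'|^2\sim\frac{\sqrt a}\pi\sum_{j\geq0}\frac{1+6j}{1-6j}\,e_j\lambda^{-2j}.
\]
Comparing the non-oscillating terms and using Stirling's formula, we get for $n=2j-1$
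\[
|2\Re\tilde A_n|=\frac{\sqrt a\,|e_j|}{\pi(6j-1)}\,\lambda^{-2j}\geq c^nn!\,\lambda^{-n}M .
\]
For each such $n$ choose $a\geq1$ with $\Re(B_nE^-)=0$. Then $|R_n-R_{n+1}|\geq c^nn!\,\lambda^{-n}M$. For large $n$ this is incompatible with any bound of the form \eqref{remainder} containing a smaller power of $N!$.
\end{proof}

\end{document}
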